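# Sharp Robustness Limits for the Fixed-Weight Dynamic Realization of Control Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic realization of Wang and Manchester replaces online geodesic computation by a gradient flow on paths, with a weight $\alpha(s)$ that vanishes at both endpoints. This paper determines how robust that controller can be when the weight is smooth, fixed in time and positive in the interior. We take the worst case over one-sided Lipschitz plants whose metric has rate $\lambda$, overshoot $R>1$ and relative slope at most $g$. If $\alpha'(1)=0$, the disturbance margin is exactly $(\lambda+\alpha''(1)/8)/g$. Beyond it, a constant disturbance makes the state of a linear planar plant unbounded. If both endpoint zeros are simple, the error is bounded for large injection gain. However, the worst-case tube for disturbances of size $\Delta$ is then wider than the geodesic tube $R\Delta/\lambda$ by a factor asymptotic to $\sqrt{\frac12\log\log(g\Delta/\lambda)}$. We also determine the order of the gain needed to approach the geodesic tube.

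## I. Introduction

Contraction analysis [2] and control contraction metrics (CCMs) [3] turn a differential feedback into a global tracking controller by integrating it along a minimal geodesic. Under additive disturbances bounded by $\Delta$, the tracking error is ultimately bounded by $R\Delta/\lambda$, where $R$ is the overshoot and $\lambda$ the rate. Such tubes are used in robust motion planning [4], [5].

The geodesic can be computed by pseudospectral optimization [6] or by the geometric heat flow, whose convergence for fixed endpoints is analysed in [7]. Other curves may be used if the metric is designed for the disturbed dynamics [8]. Wang and Manchester [1] instead run a weighted heat flow alongside the plant and inject the measured state into the path. Their Theorem 2 and Remark 2 state that the radius $R\Delta/\lambda$ is approached as the gains grow. The argument takes $\Delta$ small and retunes the weight online, so that it captures a fixed fraction of the path's squared covariant acceleration. They note that an implementation limits this retuning [1, Remark 1]. To our knowledge, no necessary condition on the weight or its gain has been given.

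This paper finds the limits of the realization without retuning. The order of the zero of the weight at the plant end of the path decides them. Let $g$ bound the relative slope of the metric, and let the injection gain be large. The worst-case picture is as follows.

| Zero of $\alpha$ at $s=1$ | Disturbance margin | Gain needed for radius $\bar R\Delta/\lambda$ |
|---|---|---|
| simple | $\infty$ | $\Theta(\lambda\log(g\Delta/\lambda))$ |
| double | $(\lambda+\alpha''(1)/8)/g$ | $\Theta(g\Delta)$ |
| higher order | $\lambda/g$ | no gain suffices |

The last column assumes a simple zero at $s=0$, a fixed $\bar R>R$, gains of at least $\lambda$, and large $g\Delta/\lambda$. The bump functions constructed in [1, Lemma 3] are flat at $s=1$. When held fixed and positive in the interior, they fall in the last row.

Several tools are classical: the energy density identity for harmonic map flow [9], Hardy's inequality with logarithmic test functions as in [10], and an energy weighted by a positive solution as in [11].

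Section II sets up the problem, and Section III proves the results. Section IV gives a concrete instance. Well-posedness and two one-dimensional lemmas are in the Appendix.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$. A metric $M(x)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a path $c:[0,1]\to\mathbb R^n$ we write $T=c_s$, $L=\int_0^1\|T\|\,ds$ and $E=\int_0^1\|T\|^2ds$. The covariant derivative along $c$ is $\nabla_s$. Constants $C$ may change from line to line. We use Hardy's inequality in the form

$$\int_{s_0}^1\big(v-v(s_0)\big)^2ds\le4\int_{s_0}^1(1-s)^2v_s^2\,ds.\tag{1}$$

### B. Control Contraction Metrics

Consider

$$\dot x=F(x,u)+d,\qquad F(x,u)=f(x)+B(x)u,\qquad |d(t)|\le\Delta,$$

and put $A=\partial F/\partial x$. Fix $\lambda,g>0$ and $R>1$. The class $\mathcal C$ consists of all smooth triples $(F,M,K)$, of any dimensions, such that for all $x,u,v$

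$$\begin{gathered}\partial_FM+M(A+BK)+(A+BK)^\top M\preceq-2\lambda M,\\ I\preceq M\preceq R^2I,\qquad \partial_vM\preceq2g|v|M.\end{gathered}\tag{2}$$

We also require $(x-x')^\top(F(x,u)-F(x',u))\le\ell|x-x'|^2$ for some $\ell\ge0$ that may depend on the system.

### C. The Robust Dynamic Realization

Given a reference trajectory $(x^*,u^*)$ on $[0,\infty)$, the controller [1, (18)] is

$$\begin{aligned}c_t&=F(c,\kappa_c)+\alpha(s)\nabla_sT+\zeta(s)w,& w&=\bar\beta\,(x-c(t,1)),\\ \kappa_c(t,s)&=u^*(t)+\int_0^sK(c)T\,ds',& u&=\kappa_c(t,1).\end{aligned}\tag{3}$$

The initial path is the straight segment from $x^*(0)$ to $x(0)$. Throughout, $\alpha$ is smooth, positive on $(0,1)$ and zero at $0$ and $1$. The function $\zeta$ is smooth and nondecreasing, with $\zeta(0)=0$ and $\zeta(1)=1$. The signals $u^*$ and $d$ are smooth. By Lemma 4, the closed loop has a unique global smooth solution.

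We measure robustness by the worst-case normalized tube radius

$$\gamma=\sup_{\mathcal C}\ \limsup_{\bar\beta\to\infty}\ \sup_{x^*,u^*,x(0),d}\ \limsup_{t\to\infty}\frac{\lambda|x(t)-x^*(t)|}{\Delta}.$$

The geodesic tube corresponds to $\gamma\le R$.

In the proofs we rescale time and state so that $\lambda=\Delta=1$. This replaces $\alpha$ by $\alpha/\lambda$ and $g$ by $g\Delta/\lambda$. The plant and the endpoint $c(t,1)$ receive the same input. Hence, for $\bar\beta>\ell$,

$$|w|\le\omega:=\frac{\bar\beta}{\bar\beta-\ell},\qquad |x-x^*|\le L+\frac1{\bar\beta-\ell}.\tag{4}$$

Any vector field $X$ along $c$ satisfies $\langle T,\nabla_sX\rangle=T^\top MX_s+\frac12T^\top(\partial_XM)T$. Since $\nabla_tT=\nabla_sc_t$, (2) gives

$$\begin{gathered}\tfrac12\partial_t\|T\|^2\le-\|T\|^2+\langle T,\nabla_s(\alpha\nabla_sT)\rangle+\langle T,\nabla_s(\zeta w)\rangle,\\ \langle T,\nabla_sw\rangle\le g|w|\,\|T\|^2.\end{gathered}\tag{5}$$

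The maximum principle needs no boundary conditions here. At a maximum of a smooth $v$ on $[0,1]$, endpoints included, we have $\alpha v_s=0$ and $\alpha v_{ss}+k\alpha'v_s\le0$ for every $k\ge0$.

## III. Limits of the Robust Realization

### A. Disturbance Margin

Put $\mu=\alpha''(1)/8$ if $\alpha'(1)=0$, and $\mu=\infty$ otherwise.

**Theorem 1.**

1. *If $g\Delta<\lambda+\mu$, then $\gamma<\infty$.*
2. *If $g\Delta>\lambda+\mu$, then $\mathcal C$ contains a system with a linear planar plant and the following property. For the zero reference and every $\bar\beta>0$, some constant disturbance with $|d|\le\Delta$ makes $x$ unbounded from arbitrarily small initial states. The same system works for every $\zeta$ and every weight with the same or a smaller $\mu$.*

*Proof of 1).* Choose $G\in(g,1+\mu)$, and take $\bar\beta$ so large that $g\omega\le G$. Write $G\le\lambda_0+\nu$, where $0<\lambda_0<1$ and either $\nu=0$ or $0<\nu<\mu$. Let $Q=\int\alpha\|\nabla_sT\|^2$. We claim that there is $q<1$ such that, for small $\delta$,

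$$\nu\int_{1-\delta}^1\|T\|^2\le qQ+\frac{1-\lambda_0}{2}E.\tag{6}$$

For $\nu>0$, pick $\nu'\in(\nu,\mu)$ and $\delta_0$ with $\alpha\ge4\nu'(1-s)^2$ on $[1-2\delta_0,1]$. Some $s_0\in[1-2\delta_0,1-\delta_0]$ has $\|T(s_0)\|^2\le E/\delta_0$. By (1),

$$\Big(\int_{1-\delta}^1\|T\|^2\Big)^{1/2}\le\sqrt{Q/\nu'}+\sqrt{\delta E/\delta_0},$$

which proves (6).

Shrink $\delta$ so that $G\zeta\le\lambda_0$ on $[0,\delta]$. Take a cutoff $\chi$ with compact support in $(0,1)$ and equal to one on $[\delta,1-\delta]$. Integrate (5), splitting $\zeta w=\chi\zeta w+(1-\chi)\zeta w$, and integrate the first piece by parts. This gives

$$\begin{aligned}\tfrac12\dot E&\le-E-Q+C\sqrt Q+C\sqrt E+G\int(1-\chi)\zeta\|T\|^2\\&\le-\tfrac{1-\lambda_0}{2}E-(1-q)Q+C\sqrt Q+C\sqrt E.\end{aligned}$$

The constants are the same for all systems in $\mathcal C$. Now (4) and $L^2\le E$ give $\gamma<\infty$. ∎

*Proof of 2).* Choose $\bar\theta\in(0,1)$ with $g\bar\theta>1+\mu$, and put $\ell=\bar\theta/(1-\bar\theta)$. Let $h$ be smooth and zero on $(-\infty,0]$, with $h\le\log R$ and $0\le h'\le g=h'(\bar\theta)$. For $x=(\theta,y)$ take

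$$\begin{gathered}\dot\theta=-\theta+d_1,\qquad\dot y=\ell y+u+d_2,\\ M=\operatorname{diag}(1,e^{2h(\theta)}),\qquad K=[\,0,\ a(\theta)-\ell\,],\qquad a(\theta)=\theta h'(\theta)-1.\end{gathered}\tag{7}$$

The first condition in (2) holds with equality, and the system belongs to $\mathcal C$. Start from $x(0)=(0,y_0)$ with any $y_0>0$.

If $\bar\beta\le\ell$, take $d=(0,1)$. The path stays on $\theta=0$. Its endpoint $\hat y$ and the error $\tilde y=y-\hat y$ satisfy $\dot{\tilde y}=(\ell-\bar\beta)\tilde y+1$ and $\dot{\hat y}=-\hat y+\bar\beta\tilde y$. Thus $y\to\infty$.

If $\bar\beta>\ell$, take $d=(\bar\theta(1+1/\bar\beta),0)$, so that $|d|\le1$. The injection then has only a first component, $w=\bar\theta(1-e^{-(1+\bar\beta)t})$. From now on $(\theta,y)$ denotes the path. It satisfies

$$\theta_t=-\theta+\zeta w+\alpha(\theta_{ss}-h'e^{2h}y_s^2),\qquad y_t=\int_0^sa\,y_s\,ds'+\alpha(y_{ss}+2h'\theta_sy_s).$$

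The maximum principle gives $0\le\theta\le\bar\theta$ and $y_s>0$. The second plant state equals $\int_0^1y_s\,ds$. Suppose that it is bounded.

The coordinate $r=\int_{1/2}^s\alpha^{-1/2}$ maps $[1/2,1)$ onto $[0,\infty)$. In it, $\alpha\partial_s^2=\partial_r^2+b\,\partial_r$ with $b=-\alpha'/(2\sqrt\alpha)$. We have $b\to b_\infty:=2\sqrt\mu$ as $r\to\infty$. For $\mu>0$ this is Taylor's formula. For $\mu=0$, let $\varepsilon=\max_{[2s-1,1]}|\alpha''|$, so that $|\alpha'(s)|\le\varepsilon(1-s)$. Expanding $\alpha(s-\alpha'(s)/\varepsilon)\ge0$ gives $\alpha'(s)^2\le2\varepsilon\alpha(s)$, and $\varepsilon\to0$ as $s\to1$.

Put $P=y_r>0$ and $\rho=\|c_r\|=(\theta_r^2+e^{2h}P^2)^{1/2}$. Then $\int_0^\infty P\,dr\le C$ for all $t$, and

$$\theta_t=\theta_{rr}+b\theta_r-\theta+\zeta w-h'e^{2h}P^2,\tag{8}$$

$$P_t=aP+(P_r+kP)_r,\qquad k=b+2h'\theta_r,\tag{9}$$

$$\rho_t\le(\rho_r+b\rho)_r+C\rho+C.\tag{10}$$

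Inequality (10) is derived like (5), using $\langle c_r,\nabla_r^2c_r\rangle\le\rho\rho_{rr}$.

Write $\operatorname{av}v=\limsup_{t\to\infty}t^{-1}\int_0^tv$. For large $j$ and $i=1,2,3$, take cutoffs $\chi_i(r)$ supported in $[j-i,2j+i]$ and equal to one on $[j-i+1,2j+i-1]$, with $\chi_i'^2\le C\chi_i$. The integrals below are in $r$, and the constants do not depend on $j$.

*Step 1.* Multiply (8) by $\chi_3^2\theta$ and integrate. The last term contributes a nonpositive amount and $\theta$ is bounded. Hence $\operatorname{av}\int\chi_3^2\theta_r^2\le Cj$.

*Step 2.* Put $U=\chi_2\rho$ and multiply (10) by $\chi_2^2\rho$. Since $\chi_2\rho^2\le\chi_3^2\theta_r^2+RUP$,

$$\frac{d}{dt}\int U^2+\int(U_r^2+U^2)\le C\int\chi_2(\rho^2+1)\le C\Big(j+\int\chi_3^2\theta_r^2+\sup U\Big).$$

As $\sup U^2\le\int(U_r^2+U^2)$, we get $\operatorname{av}\sup U^2\le Cj$. Since $P\le\rho$ and $\int P\le C$, it follows that $\operatorname{av}\int\chi_1^2P^2\le C\sqrt j$.

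*Step 3.* The bounded function $\psi=\bar\theta-\theta$ satisfies

$$\psi_t=\psi_{rr}+b\psi_r-\psi+(\bar\theta-\zeta w)+h'e^{2h}P^2.$$

Multiply by $\chi_1^2\psi$ and integrate. The term $b_\infty\int\chi_1^2\psi\psi_r$ is $O(1)$ after integration by parts. The term containing $b-b_\infty$ is absorbed for large $j$. Also $\bar\theta-\zeta w\to0$ as $r,t\to\infty$. With Step 2 we obtain

$$\operatorname{av}\int_j^{2j}(\psi^2+\psi_r^2)=o(j).\tag{11}$$

*Step 4.* Let $3\nu=a(\bar\theta)-\mu>0$. Fix a smooth compactly supported $\varphi$ with $\int\varphi^2=1$ and $\int\varphi_r^2\le\nu$. For any translate of $\varphi$ supported in $[j,2j]$, let $J=\int\varphi^2\log P$. Using (9) and completing the square in $P_r/P$,

$$\dot J=\int a\varphi^2-\int\Big(\frac{P_r}{P}+k\Big)\Big(2\varphi\varphi_r-\varphi^2\frac{P_r}{P}\Big)\ge\int a\varphi^2-\int\Big(\varphi_r+\frac k2\varphi\Big)^2.$$

With $k$ replaced by $b_\infty$, the last integral would equal $\int\varphi_r^2+\mu$. Young's inequality therefore gives

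$$\dot J\ge\nu-C\int_{\operatorname{supp}\varphi}\big(\psi^2+\psi_r^2+(b-b_\infty)^2\big).$$

Sum over a number of disjoint translates proportional to $j$. By (11), for a large fixed $j$ the sum of the functionals $J$ tends to infinity with $t$. But each satisfies $J\le\int\varphi^2P\le C$, a contradiction. ∎

### B. Tube Radius

A simple zero at $s=1$ gives an infinite margin, so it remains to find the size of the tube. Write $\alpha=\bar\alpha\eta$ with a fixed shape $\eta$, and put

$$D=2+\frac{g\Delta}{\lambda},\qquad N=\frac{\lambda}{\bar\alpha}\log D.$$

**Theorem 2.** *Let $\eta'(0)>0$ and $\bar\alpha\ge\lambda$. The following hold, with error terms depending only on $\eta$ and $\zeta$.*

1. *If $\eta'(1)<0$, then $\gamma=R\sqrt{(\frac12+o(1))\log N}$ as $N\to\infty$.*
2. *If $\eta'(1)<0$, then $\gamma\le R(1+o(1))$ as $N\to0$.*
3. *If $\eta'(1)=0<\eta''(1)$, then $\gamma\le R(1+o(1))$ as $\lambda D/\bar\alpha\to0$.*

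The shape need not be normalized. Thus every fixed weight with two simple zeros has

$$\gamma\sim R\sqrt{\tfrac12\log\log(g\Delta/\lambda)}\qquad\text{as }g\Delta\to\infty.$$

*Proof of the upper bounds.* Let $\tau(s)=\int_{1/2}^s\alpha^{-1}$, $\delta\in(0,1/2)$ and $s_1=1-\delta$. Lemma 5 supplies a positive nondecreasing function $\sigma$ with

$$\alpha\sigma'=\int_0^s\sigma\ \text{ on }[0,s_1),\qquad\sigma\text{ constant on }[s_1,1],\qquad\int_0^1\sigma=1.\tag{12}$$

Put $\sigma_1=\sigma(s_1)\ge1$, $V=T/\sigma$, $v_1=\|V(s_1)\|$ and $E_\sigma=\int\sigma\|V\|^2$. The Cauchy–Schwarz inequality gives $L^2\le E_\sigma$.

Divide (5) by $\sigma$ and integrate. After two integrations by parts, the diffusion term is

$$-\int\alpha\langle\nabla_sV,\nabla_sT\rangle=-\int\alpha\sigma\|\nabla_sV\|^2-\frac{1-\delta\sigma_1}{2}v_1^2+\frac12\int_0^{s_1}\sigma\|V\|^2.$$

Let $W=R\omega$ and $S=\int_0^{s_1}\zeta^2/(\alpha\sigma)$. On $[0,s_1]$, integration by parts gives

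$$\int_0^{s_1}\langle V,\nabla_s(\zeta w)\rangle\le Wv_1+\int_0^{s_1}\alpha\sigma\|\nabla_sV\|^2+\frac{W^2S}{4}.$$

On $[s_1,1]$ we use the slope bound in (5). For $\omega\le2$ the integrand is at most $CW^2+2D\sigma_1\|V\|^2$. By (1),

$$\int_{s_1}^1\|V\|^2\le2\delta v_1^2+8\varpi\int_{s_1}^1\alpha\|\nabla_sV\|^2,\qquad\varpi=\sup_{s_1\le s<1}\frac{(1-s)^2}{\alpha(s)}.$$

Suppose that $D\varpi\to0$ and $\delta D\sigma_1\to0$. Then all terms in $\nabla_sV$ are absorbed, and the terms in $v_1$ total at most $(\frac12+o(1))W^2$. Thus $\dot E_\sigma\le-E_\sigma+W^2(1+S/2+o(1))$, and (4) yields

$$\gamma^2\le R^2\big(1+S/2+o(1)\big).\tag{13}$$

For a simple zero take $\delta=(\bar\alpha D)^{-2}$. Then $\varpi\le C\delta$ and $\tau(s_1)\le C(N+\bar\alpha^{-1}\log\bar\alpha)$. For a double zero take $\delta=(\bar\alpha D)^{-1/2}$. Then $\varpi\le C/\bar\alpha$ and $\tau(s_1)\le C\sqrt{D/\bar\alpha}$. Since $\sigma_1\le2+\tau(s_1)$, (13) applies in all three limits.

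In 2) and 3) we have $\bar\alpha\to\infty$ and $\tau(s_1)\to0$. Lemma 5(a) and $\sigma_1\ge1$ then bound $\sigma$ from below, so $S\to0$. In 1), Lemma 5(b) gives $\sigma\ge\max\{1/C,\,(1-\varepsilon)\tau-C_\varepsilon\}$ on $[1/2,s_1]$ for every $\varepsilon>0$. Hence

$$S\le C+\int_0^{\tau(s_1)}\frac{d\tau}{\sigma}\le(1+o(1))\log N.\qquad∎$$

*Proof of the lower bound.* We prescribe a motion of the path and then build a system that produces it. Fix a small $\varepsilon>0$ and let $N$ be large. For scalar functions $p(t,s)>0$, $H(t,s)$ and $w(t)$, define

$$\Psi=\frac{(\alpha p_s)_s-p_t}{p}+\zeta wH-\frac{\alpha p^2H^2}{R^2}.$$

Here $p$ will be the speed of the path and $H$ the slope of the metric across it.

*Step 1: a stationary profile.* Put

$$w_\infty=1-\varepsilon,\qquad Y=R(1-\varepsilon)^2(1+\varepsilon)^{-3/2}\sqrt{\tfrac12\log N}.$$

Let $(p_\infty,m)$ be $Y$ times the pair in Lemma 6. Then $\int p_\infty=Y$ and $4\alpha p_\infty m\le R^2\zeta^2w_\infty^2$. Define $H_\infty=2m/(\zeta w_\infty p_\infty)$, taken to be zero off the support of $m$. For large $N$ we have $0\le H_\infty\le C\sqrt D\le g/2$. These data give

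$$\Psi=1+\varepsilon-\frac m{p_\infty}+\frac m{p_\infty}\Big(2-\frac{4\alpha p_\infty m}{R^2\zeta^2w_\infty^2}\Big)\ge1+\varepsilon.$$

*Step 2: reaching it from a straight segment.* Let $\chi(t)$ rise smoothly from $\chi(0)=0$ to $\chi=1$ on $[1,\infty)$. For a smooth nonincreasing $\xi(t)$ that vanishes on $[2,\infty)$, set

$$p=e^{\xi}(1-\chi+\chi p_\infty),\qquad H=e^{-\xi}\chi H_\infty,\qquad w=\chi w_\infty.$$

There is a constant $C_0$, independent of $\xi$, such that $\Psi\ge-\dot\xi-C_0$ for $t\le1$ and $\Psi\ge1+\varepsilon-C_0\xi$ for $t\ge1$. Choose $\xi(1)>0$ small and $-\dot\xi$ large on $[0,1]$. Then $\Psi\ge1+\varepsilon/2$ everywhere.

*Step 3: the system.* Take a bounded smooth $h_0\ge0$ with $|h_0'|\le g$ and $h_0(v)=v^2/2$ on $[0,g/2]$. For small $\varrho>0$ put $h(\theta)=\varrho h_0(\theta/\varrho)$. With $x=(\theta,y,z)$, define

$$\begin{gathered}F=(f_1,\ u,\ -2z),\qquad f_1=-\theta/\varrho+\phi(y,z),\\ M=\operatorname{diag}(R^2,e^{2h},1),\qquad K=[\,0,\ -h'f_1-\nu(y,z),\ 0\,].\end{gathered}$$

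We choose $\phi$ and $\nu$ so that

$$c(t,s)=\Big(\varrho H,\ \int_0^sp\,ds',\ e^{-2t}\Big)$$

solves the path equation with $u^*=0$ and injection $(w,0,0)$. Along this path, $h'=H$ and $h=\varrho H^2/2$. The path equation is therefore equivalent to

$$\begin{aligned}\varrho H_t&=f_1+\zeta w+\alpha\big(\varrho H_{ss}-He^{2h}p^2/R^2\big),\\ p_t&=-(Hf_1+\nu)p+\big(\alpha(p_s+2\varrho HH_sp)\big)_s.\end{aligned}$$

The map $(t,s)\mapsto(y,z)$ is a diffeomorphism onto its image and does not depend on $\varrho$. So these equations define $\phi=f_1+H$ and $\nu$ on that image, and they give $\nu=\Psi+O(\varrho)$.

Both functions are independent of $z$ for $z\le e^{-4}$, so they continue across $z=0$. Extend the prescribed data smoothly to a slightly larger range of $(t,s)$, and then cut off. We obtain a compactly supported $\phi$ whose gradient is bounded independently of $\varrho$, and a smooth $\nu\ge1+\varepsilon/4$ on $\mathbb R^2$.

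Along the nominal differential closed loop,

$$\tfrac12\tfrac d{dt}\|\delta_x\|^2=-\frac{R^2}{\varrho}\delta_\theta^2+R^2\delta_\theta(\phi_y\delta_y+\phi_z\delta_z)-\nu e^{2h}\delta_y^2-2\delta_z^2.$$

For small $\varrho$ this is at most $-\|\delta_x\|^2$, and $e^{h}\le R$. The drift is globally Lipschitz, so the system belongs to $\mathcal C$.

Finally, take $x^*=c(t,0)$ and $x=c(t,1)+(w/\bar\beta,0,0)$. The path $c(0,\cdot)$ is the straight segment between them. The plant equation holds with

$$d=\big(w+(\dot w+w/\varrho)/\bar\beta,\ 0,\ 0\big),$$

and $|d|\le1$ for all large $\bar\beta$. For $t\ge2$ we have $|x-x^*|\ge Y$. Hence $\gamma\ge Y$, and $\varepsilon$ was arbitrary. ∎

Theorems 1 and 2 together quantify how large the gain must be.

**Corollary 3.** *Fix $\eta$ with $\eta'(0)>0$, and fix $\bar R>R$. As $g\Delta/\lambda\to\infty$, the infimum of the gains $\bar\alpha\ge\lambda$ for which $\gamma\le\bar R$ is $\Theta(\lambda\log(g\Delta/\lambda))$ for a simple zero at $s=1$, and $\Theta(g\Delta)$ for a double zero. For a zero of higher order, no such gain exists once $g\Delta>\lambda$.*

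*Remark 1.* The system in the last proof depends on the weight and has a stiff drift. Theorem 2 is thus a worst-case statement about $\mathcal C$. A smaller $\bar\beta$ does not improve that worst case. Appending a decoupled unstable scalar mode, as in (7), makes every $\bar\beta$ below a given level fail.

*Remark 2.* The dependence on $g$ comes from the vanishing of the weight. Suppose instead that $\alpha\equiv\bar\alpha$ and that $\nabla_sT=0$ is imposed at both ends, which leaves the endpoint dynamics unchanged. The computation leading to (13) then applies with $\delta=0$ and $\sigma=\vartheta\cosh(\vartheta s)/\sinh\vartheta$, where $\vartheta^2=\lambda/\bar\alpha$. For solutions that are smooth for $t>0$, it gives $\gamma^2\le R^2(1+\frac12\vartheta\sinh\vartheta)$, whatever the value of $g$.

## IV. Illustrative Example

Take $\lambda=1$, $\Delta=0.51$ and the plant

$$\dot x_1=-x_1+d_1,\qquad\dot x_2=x_2+u+d_2.$$

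Let $M$ and $K$ be as in (7), with $\ell=1$, $0\le h\le0.01$ and $\max h'=h'(1/2)=200$. Then $R<1.011$, so the geodesic tube has radius below $0.52$.

For $\bar\beta\ge50$, the disturbance $d=(\frac12(1+1/\bar\beta),0)$ is admissible. It holds the end of the path at $x_1=1/2$, where the differential closed loop expands at rate $a(1/2)=99$. Condition (2) allows this expansion because the nominal drift would carry the state to where the metric is smaller. Under the disturbance, the gradient flow has to pull the path away instead.

For large $\bar\beta$, the two parts of the proof of Theorem 1 give the following.

- With a fixed bump weight that is flat at $s=1$, the state is unbounded for every $\bar\alpha$.
- With $\alpha=16\bar\alpha s^2(1-s)^2$, we have $\mu=4\bar\alpha$. The state is unbounded if $\bar\alpha<24.75$. It is bounded under all admissible disturbances if $\bar\alpha>25.25$.
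- With $\alpha=4\bar\alpha s(1-s)$, the state is bounded for every $\bar\alpha>0$.

## V. Conclusion

For fixed weights that are positive in the interior, we found the exact worst-case disturbance margin of the dynamic realization. We also found the order of the gain needed to approach the geodesic tube, and a sharp iterated-logarithm law for simple zeros. The borderline $g\Delta=\lambda+\mu$ is left open. Weights retuned online and spatial discretizations are outside the scope of the theorems.

## Appendix

**Lemma 4.** *For every system in $\mathcal C$ and every $\bar\beta>0$, the closed loop with (3) has a unique smooth solution on $[0,\infty)\times[0,1]$.*

*Proof.* First replace $\alpha$ by $\alpha+\varepsilon s(1-s)$ with $0<\varepsilon\le1$. Regard functions of $s$ as zonal functions on the unit sphere, with height $2s-1$. Then $(\alpha v_s)_s=\operatorname{div}(\hat\alpha\operatorname{grad}v)$, where $\hat\alpha=\alpha/(s(1-s))$ is smooth and positive. With $\Gamma$ the Christoffel symbols,

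$$T_t=\operatorname{div}\big(\hat\alpha\operatorname{grad}T+\hat\alpha\,\Gamma(c)(T,T)\operatorname{grad}s\big)+(A+BK)T+\zeta'w.$$

Here $c=x^*+\int_0^sT$ and $\kappa_c$ are obtained from $T$ by integration, which loses no derivatives. Together with the plant, this is a semilinear, uniformly parabolic system with a first-order nonlinearity. It has a smooth solution that continues as long as $x$ and the $C^1$ norm of $T$ stay bounded [12, Ch. 15, §1].

We bound all derivatives on bounded time intervals, uniformly in $\varepsilon$. The one-sided Lipschitz condition bounds $w$. For each $k\ge1$ in turn, we obtain an inequality

$$v_t\le\alpha v_{ss}+k\alpha'v_s+C(1+v),$$

and the maximum principle then bounds $v$.

- For $k=1$, use $v=\|T\|^2$ and (5). This also bounds $c$, $\kappa_c$ and $x$.
- For $k=2$, use $v=\|Z\|^2$ with $Z=\nabla_sT$. Commuting derivatives gives $\nabla_tZ=\alpha\nabla_s^2Z+2\alpha'\nabla_sZ+O(1+\|Z\|)$.
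- For $k\ge3$, use $v=|Z|^2$ with $Z=\partial_s^kc$. Here $Z_t=\alpha Z_{ss}+k\alpha'Z_s+2\alpha\Gamma(T,Z_s)+O(1+|Z|)$. The term in $\Gamma$ is absorbed by $-2\alpha|Z_s|^2$.

The solutions are therefore global. By the Arzelà–Ascoli theorem, a subsequence converges smoothly as $\varepsilon\to0$. Uniqueness follows from Gronwall's inequality for $|x-x'|^2+\int|T-T'|^2$, with the divergence term again absorbed by the diffusion. ∎

In the next two lemmas $\lambda=1$, $\bar\alpha\ge1$ and $\eta'(0)>0$. The constants do not depend on $\bar\alpha$, $D$ or $\delta$.

**Lemma 5.**

*(a) Problem (12) has a positive nondecreasing solution, smooth on $[0,s_1)$. It satisfies $\sigma(1/2)\le\min\{2,C\sigma(0)\}$, and $\sigma\le\sigma(1/2)+\tau$ on $[1/2,1)$.*

*(b) If $\eta'(1)<0$, then $\delta=0$ is also allowed, with $\sigma$ defined on $[0,1)$. Moreover $\sigma(0)\ge1/C$, and for $1/2\le s<s_1$,*

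$$0\le1-\alpha\sigma'\le C(1-s)\log\frac{1}{1-s}.$$

*Proof.* The equation reads $\sigma'(s)=(s/\alpha(s))\int_0^1\sigma(s\upsilon)\,d\upsilon$, and $s/\alpha$ is smooth on $[0,1)$. Picard iteration gives a smooth positive increasing solution, which we freeze at $s_1$ and normalize. Monotonicity gives $\sigma(1/2)\le2$ and $\sigma'\le(s/\alpha)\sigma$. For $s\ge1/2$ it also gives

$$\sigma(s)\le\sigma(1/2)+\tau(s)\int_0^s\sigma.$$

This proves (a).

In (b), $\tau\le C\log(1/(1-s))$ is integrable. Gronwall's inequality applied to the last display gives $\int_0^1\sigma\le C\sigma(1/2)\le C\sigma(0)$, also when $\delta=0$. Finally, $1-\alpha\sigma'=\int_s^1\sigma\le\int_s^1(2+\tau)$. ∎

**Lemma 6.** *Let $\eta'(1)<0$ and $\varepsilon\in(0,1)$. For large $N$ there are smooth functions $p>0$ and $m\ge0$ on $[0,1]$, with $m$ compactly supported in $\{s<1:\zeta(s)>1-\varepsilon\}$, such that*

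$$-(\alpha p')'+(1+\varepsilon)p=m,\qquad\int_0^1p=1,\qquad\alpha pm\le\frac{(1+\varepsilon)^3}{2\log N},\qquad\frac mp\le C\sqrt D.$$

*Proof.* It suffices to solve $-(\alpha p')'+p=m$ with $\alpha pm\le(1+\varepsilon)/(2\log N)$. One then applies this case to $\alpha/(1+\varepsilon)$ and multiplies $m$ by $1+\varepsilon$.

Choose a smooth nonincreasing $q$ that equals one on $(-\infty,\varepsilon_1]$ for some $\varepsilon_1>0$, vanishes on $[1,\infty)$, and satisfies $|qq'|\le\frac12+\frac\varepsilon4$. Such a function is obtained from $\sqrt{1-v}$ by capping its slope, compressing its argument slightly and mollifying.

The number $\tau(1-D^{-1/2})$ is comparable to $N$, so its logarithm $\Lambda$ is $(1+o(1))\log N$. Put $\Phi=q(\Lambda^{-1}\log\tau)$ for $s>1/2$ and $\Phi=1$ otherwise. Let $m=-\Phi'$, so that $\int m=1$. On the support of $m$ we have $\tau\ge e^{\varepsilon_1\Lambda}$, so this support tends to $s=1$ as $N\to\infty$. There we also have

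$$\alpha m=\frac{|q'|}{\Lambda\tau},\qquad\frac1\alpha\le C\sqrt D.$$

Take $\sigma$ from Lemma 5 with $\delta=0$. Let $\tilde\sigma$ solve $\alpha\tilde\sigma'=-\int_s^1\tilde\sigma$ with $\tilde\sigma(1)=1$. By the reflected argument, $\tilde\sigma$ is smooth and nonincreasing on $(0,1]$, and $\tilde\sigma(1/2)\le C$. The Wronskian $\alpha(\sigma'\tilde\sigma-\sigma\tilde\sigma')$ is constant, and its limit at $s=1$ is one. Hence

$$p(s)=\sigma(s)\int_s^1\tilde\sigma m+\tilde\sigma(s)\int_0^s\sigma m$$

is smooth on $[0,1]$ and solves the equation. It satisfies $\int p=\int m=1$, $p\ge\sigma(0)\ge1/C$ and $p(1/2)\le C$. In particular, $m/p\le C\sqrt D$.

Since $dp/d\tau=\alpha p'=\int_0^s(p-m)\le\Phi$ and $q$ is Lipschitz,

$$p\le C+\int_0^\tau\Big(\Phi(s)+\frac C\Lambda\log\frac{\tau}{\tau'}\Big)d\tau'=C+\tau\Big(\Phi(s)+\frac C\Lambda\Big).$$

Therefore $\alpha pm\le(|qq'|+o(1))/\Lambda\le(1+\varepsilon)/(2\log N)$ for large $N$. ∎
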